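\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[The Confidence Exponent of the Last Iterate]{The Confidence Exponent for the Last Iterate of Stochastic Gradient Schemes with Non-negative Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
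We study how the worst-case error of the last iterate of stochastic gradient descent (SGD) and of stochastic heavy ball (SHB) with constant momentum depends on the confidence level. The losses are non-negative, convex, uniformly bounded at a minimizer of the objective $F$, and have $\gamma$-H\"older gradients. The step size is $\Theta(t^{-p})$ with $p\in(\frac12,1)$. For large $T$ and $\exp(-T^{2p-1})\le\delta\le\delta_0$, the best bound on $F(w_T)-F_*$ that holds with probability $1-\delta$ throughout this class is
\[
\Theta\Big(T^{p-1}\big(\log\tfrac1\delta\big)^{2(1-p)/(1+p)}\Big).
\]
Earlier bounds for the class carry the factor $\log^2(T/\delta)$. Our upper and lower bounds also agree up to constants for all smaller $\delta$, except when $\log\frac1\delta=T^{s_*+o(1)}$ for one explicit $s_*$, where their ratio is $O((\log T)^{1+\gamma})$. The extremal examples depend on $T$ and $\delta$ and have dimension at most two. We also give one fixed problem with $\gamma=1$, with convex $F$ but non-convex losses, on which every bound of the form $T^{-\e}\log^m(T/\delta)$ fails.
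\end{abstract}

\keywords{stochastic gradient descent, stochastic heavy ball, last iterate, lower bounds, convergence rate with high probability}

\maketitle

\section{Introduction}

We consider the tail of the error $F(w_T)-F_*$ for the scheme
\begin{equation}\label{eq:shb}
w_{t+1}=w_t-\alpha_t\nabla\ell(Z_t,w_t)+\beta(w_t-w_{t-1}),\qquad w_0=w_1\in\R^d,\quad \beta\in[0,1).
\end{equation}
Here the samples $Z_t$ are i.i.d., the step sizes $\alpha_t=\Theta(t^{-p})$ and the starting point are deterministic, and $F(w)=\E[\ell(Z,w)]$ attains its minimum $F_*$ at a point $w_*$. The scheme is called stochastic heavy ball (SHB), and the case $\beta=0$ is stochastic gradient descent (SGD). Our losses $\ell(z,\cdot)$ are non-negative and convex, their gradients are $\gamma$-H\"older, and $\sup_z\ell(z,w_*)<\infty$. Least squares and Huber regression with bounded data are examples. There is no projection, and the gradient noise may grow with $\|w_t-w_*\|$.

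For such losses in kernel learning, Lei, Shi and Guo proved that the last iterate of SGD has error $O(T^{\max(p-1,1-(1+\gamma)p)}\log^2\frac T\delta)$ with probability $1-\delta$, and they raised the problem of improving this bound \cite[corollary 11]{lei}. Hudiani obtained the same bound for SHB when $\gamma=1$ \cite[theorem 2.9]{hudiani}. Both proofs begin by showing that $\max_{t\le T}\|w_t-w_*\|^2=O(\log\frac T\delta)$. Without the bound on $\ell(z,w_*)$, Hudiani also extended the almost sure rates of Liu and Yuan \cite{liuyuan} to $\gamma<1$, with an exponent that shrinks by the factor $\frac{2\gamma}{1+\gamma}$ when $\beta>0$ \cite[theorem 2.7]{hudiani}.

For SGD, the dependence on $T$ is now well understood. The last iterate attains the rate $T^{-1/2}$ up to logarithms, in expectation for smooth convex losses \cite{garrigos} and with high probability under uniformly sub-Gaussian noise \cite{harvey,liuzhou}. Under a second moment condition alone, the best almost sure exponent for smooth convex objectives is $\frac13$ \cite{ou}. Less is known about the dependence on $\delta$. When the step size is not tuned to $\delta$, the bounds in \cite{harvey,liuzhou} are linear in $\log\frac1\delta$, and \cite{harvey} shows that such a factor is needed for a strongly convex problem with step size $1/t$. Nearly tight tail bounds for gradient norms in non-convex problems appear in \cite{armacki}. We know of no earlier result that identifies the dependence on $\delta$ in the setting of \cite{hudiani,lei}.

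\subsection{Contribution}

We find how far \cite[theorem 2.9]{hudiani} can be improved, for all $\gamma\in(0,1]$, $\beta\in[0,1)$ and $p\in(\frac12,1)$. First, for $\log\frac1\delta\le T^{2p-1}$ the worst-case power of $\log\frac1\delta$ is exactly $\frac{2(1-p)}{1+p}$. This power is less than $\frac23$, and it depends on neither $\gamma$ nor $\beta$. It comes from a sharp stretched-exponential tail for $\sup_t\|w_t-w_*\|$ (theorem \ref{t:dist}). Second, we treat all smaller $\delta$, where two further sources of error appear and $\gamma$ starts to matter (theorems \ref{t:lower} and \ref{t:upper}). The bounds agree up to constants except at one transition, where a logarithmic gap remains (corollary \ref{c:main}). Third, we show for $\gamma=1$ that convexity of the losses cannot be relaxed to convexity of $F$ (theorem \ref{t:nonconvex}). Table \ref{tab:rates} summarizes the comparison.

\begin{table}[h]
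\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Smoothness & Error with probability $1-\delta$\\
\hline\hline
SGD \cite{lei} & $\gamma\in(0,1]$ & $O\big(T^{\max(p-1,\,1-(1+\gamma)p)}\log^2\frac T\delta\big)$\\
\hline
SGD, SHB \cite{hudiani} & $\gamma=1$ & $O\big(T^{\max(p-1,\,1-2p)}\log^2\frac T\delta\big)$\\
\hline
SGD, SHB (corollary \ref{c:main}) & $\gamma\in(0,1]$ & $\Theta\big(T^{p-1}(\log\frac1\delta)^{2(1-p)/(1+p)}\big)$\\
\hline
\end{tabular}
\medskip
\caption{Rates for non-negative convex losses bounded at $w_*$, with $p\in(\frac12,1)$. The last row is the worst case over the class, for large $T$ and $\exp(-T^{2p-1})\le\delta\le\delta_0$.}
\label{tab:rates}
\end{table}

\section{Model and Main Results}

\subsection{Notation and Assumptions}

A differentiable function $\phi$ on $\R^d$ is \emph{$(\gamma,L)$-smooth} if $\|\nabla\phi(u)-\nabla\phi(v)\|\le L\|u-v\|^\gamma$ for all $u,v$. Fix $\gamma\in(0,1]$, $L,M>0$ and $D\ge0$.

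\begin{assumption}\label{a:loss}
The loss $\ell:\mathcal Z\times\R^d\to[0,\infty)$ is measurable, and every $\ell(z,\cdot)$ is $(\gamma,L)$-smooth. The objective $F$ has a minimizer $w_*$ with $\sup_z\ell(z,w_*)\le M$ and $\|w_1-w_*\|\le D$.
\end{assumption}

\begin{assumption}\label{a:convex}
Every $\ell(z,\cdot)$ is convex.
\end{assumption}

\begin{assumption}\label{a:step}
There are $p\in(\frac12,1)$ and $c_1,c_2>0$ with $c_1t^{-p}\le\alpha_t\le c_2t^{-p}$ for all $t\ge1$.
\end{assumption}

These are the hypotheses of \cite[theorem 2.9]{hudiani} on $\R^d$, except that we allow $\gamma<1$, and the step sizes need not be monotone or initially small. That paper also asks that $Z$ have a density. Our examples use countably many losses, so each can be realized with $Z$ uniform on $[0,1]$.

Throughout, $\beta\in[0,1)$ and a sequence $(\alpha_t)$ satisfying assumption \ref{a:step} are fixed. A problem of any dimension is \emph{admissible} if it satisfies assumptions \ref{a:loss} and \ref{a:convex}. The best possible high probability bound is
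\[
Q(T,\delta):=\inf\big\{\e\ge0:\ \Prob(F(w_T)-F_*>\e)\le\delta\text{ for every admissible problem}\big\}.
\]
Constants are positive and depend only on $\gamma,L,M,D,\beta,p,c_1,c_2$, unless we say otherwise. The values of $c$ and $C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Table \ref{tab:notation} lists the remaining notation.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||l|}
\hline
Symbol & Definition\\
\hline\hline
$\kappa$ & $(1-p)/(1+p)$\\
$\lambda,\ a$ & $\lambda=\log(1/\delta)$ and $a=\lambda T^{-p}$\\
$R$ & $\min(\lambda^\kappa,\,T^{(1-p)/2})$\\
$f$ & $F-F_*$\\
$\Fa_t$ & $\sigma(Z_1,\dots,Z_{t-1})$\\
$g_t,\ v_t$ & $g_t=\nabla\ell(Z_t,w_t)$ and $v_t=w_t-w_{t-1}$\\
$k,\ \eta_t,\ x_t$ & $k=\beta/(1-\beta)$, $\eta_t=\alpha_t/(1-\beta)$ and $x_t=w_t+kv_t$\\
\hline
\end{tabular}
\medskip
\caption{Notation.}
\label{tab:notation}
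\end{table}

As in \cite{hudiani,liuyuan}, the scheme \eqref{eq:shb} takes the form
\begin{equation}\label{eq:xv}
x_{t+1}=x_t-\eta_tg_t,\qquad v_{t+1}=\beta v_t-(1-\beta)\eta_tg_t,\qquad x_1=w_1,\quad v_1=0.
\end{equation}
Solving the second recursion, and using $t/s\le t-s+1$ for $1\le s\le t$, gives
\begin{gather}
\|v_t\|\le\min\Big(\sup_s\eta_s,\ Ct^{-p}\Big)\max_{s<t}\|g_s\|,\label{eq:v}\\
w_t-w_n=k(1-\beta^{t-n})v_n-\sum_{s=n}^{t-1}(1-\beta^{t-s})\eta_sg_s\qquad(t>n).\label{eq:disp}
\end{gather}

\subsection{Distance from a Minimizer}

The exponent $\kappa$ has a simple origin. A non-negative convex loss that is at most $M$ at $w_*$ can push outward at distance $r$ with slope at most $M/r$. Travelling this distance therefore takes $n$ steps, where $n^{1-p}\asymp r^2$. Since $\nabla F(w_*)=0$ and the sample gradients at $w_*$ are bounded, the push must be balanced by samples of total probability at least of order $1/r$. Avoiding those samples for $n$ steps has probability about $e^{-n/r}$, and $n/r\asymp r^{1/\kappa}$. The first theorem says that no admissible problem offers a cheaper route.

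\begin{theorem}\label{t:dist}
There are constants $c,C,r_0$ such that for all $r\ge r_0$,
\[
\exp\big(-Cr^{\frac{1+p}{1-p}}\big)\le\sup\ \Prob\Big(\sup_{t\ge1}\|w_t-w_*\|\ge r\Big)\le\exp\big(-cr^{\frac{1+p}{1-p}}\big),
\]
where the outer supremum is over admissible problems.
\end{theorem}

\subsection{Error of the Last Iterate}

The iterates also satisfy $\|w_t-w_*\|^2\le Ct^{1-p}$ surely. So $R$ is the distance that can be reached by time $T$ with probability $\delta$, and $R^{1+\gamma}$ bounds the error there. Below this ceiling, three things can go wrong. An early excursion may leave the iterate on a nearly flat slope, which gives an error $R^2T^{p-1}$. The last $T^p$ samples may be slightly biased, which gives an error $a$. Finally, an early excursion may be followed at the very end by $\lambda/\log T$ rare samples with gradients of size $R^\gamma$, which gives an error $(aR^\gamma/\log T)^{1+\gamma}$. Accordingly, put
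\begin{gather*}
\Phi(T,\lambda;\Lambda):=\min\Big\{R^{1+\gamma},\ R^2T^{p-1}+a+\Big(\frac{aR^\gamma}{\Lambda}\Big)^{1+\gamma}\Big\},\\
\Phi^-(T,\lambda):=\Phi(T,\lambda;\log T),\qquad
\Phi^+(T,\lambda):=\Phi\big(T,\lambda;\log(e+R^{1-\gamma}/a)\big).
\end{gather*}

\begin{theorem}\label{t:lower}
There are constants $c,T_0$ and $\delta_0\le1/e$ with the following property. For all $T\ge T_0$ and $0<\delta\le\delta_0$, some admissible problem with $d\le2$ and $w_1=w_*$ satisfies
\[
\Prob\big(F(w_T)-F_*\ge c\,\Phi^-(T,\lambda)\big)>\delta.
\]
\end{theorem}

\begin{theorem}\label{t:upper}
There is a constant $C$ such that for every admissible problem and all $0<\delta\le1/e$,
\[
\Prob\big(F(w_T)-F_*\le C\,\Phi^+(T,\lambda)\text{ for all }T\ge1\big)\ge1-\delta.
\]
\end{theorem}

\begin{corollary}\label{c:main}
Let $T\ge T_0$, $0<\delta\le\delta_0$ and $s_*:=p/(1-(1-\gamma)\kappa)$.
\begin{enumerate}
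\item If $\lambda\le T^{2p-1}$, then $Q(T,\delta)\asymp\lambda^{2\kappa}T^{p-1}$.
\item If $\lambda\le T^s$ with $s<s_*$, then
\[
Q(T,\delta)\asymp\frac{\lambda^{2\kappa}}{T^{1-p}}+\frac{\lambda}{T^p}+\Big(\frac{\lambda^{1+\gamma\kappa}}{T^p\log T}\Big)^{1+\gamma}.
\]
\item If $\lambda\ge T^s$ with $s>s_*$, then $Q(T,\delta)\asymp\min(\lambda^\kappa,T^{(1-p)/2})^{1+\gamma}$.
\item In all cases, $c\,\Phi^-(T,\lambda)\le Q(T,\delta)\le C(\log T)^{1+\gamma}\,\Phi^-(T,\lambda)$.
\end{enumerate}
In (2) and (3) the constants also depend on $s$.
\end{corollary}

\begin{proof}
The two theorems give $c\Phi^-\le Q\le C\Phi^+$, which implies (4). Both $2p-1$ and $s_*$ are less than $\frac{1+p}2$, so $R=\lambda^\kappa$ in (1) and (2). Note also that $R^2T^{p-1}\le1\le R^{1+\gamma}$. In (1) we have $a\le T^{p-1}$, hence $a+(aR^\gamma)^{1+\gamma}\le2R^2T^{p-1}$. In (2) we have $R^{1-\gamma}/a\ge T^{p(1-s/s_*)}$. Hence $\Phi^+\le C\Phi^-$, and each of the three summands is at most $R^{1+\gamma}$. In (3) we have $a/R^{1-\gamma}\ge T^{p(s/s_*-1)}\ge c\log T$, hence $\Phi^-\ge cR^{1+\gamma}$.
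\end{proof}

\begin{remark}
We do not close the gap in (4) when $\lambda=T^{s_*+o(1)}$. The problem in theorem \ref{t:lower} depends on $T$ and $\delta$, so the theorem limits bounds that are uniform over the class. A fixed problem may converge faster.
\end{remark}

\begin{remark}
Theorem \ref{t:upper} gives $F(w_T)-F_*=O(T^{p-1})$ almost surely for every admissible problem. Thus the slowdown factor $\frac{2\gamma}{1+\gamma}$ discussed in \cite[remark 2.8]{hudiani} does not occur when $\ell(\cdot,w_*)$ is bounded.
\end{remark}

\subsection{Convexity of the Losses}

One might hope that the bounds in table \ref{tab:rates} survive, with a larger power of the logarithm, when only $F$ is convex. They do not, even for a fixed problem.

\begin{theorem}\label{t:nonconvex}
There is a problem on $\R$ that satisfies assumption \ref{a:loss} with $\gamma=1$, $w_1=w_*$ and numerical constants $L,M$, whose objective $F$ is convex, and which has the following property. For every $\beta\in[0,1)$ and all step sizes as in assumption \ref{a:step}, there is $C$ such that for all large $T$,
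\[
\Prob\big(F(w_T)-F_*\ge T/4\big)\ge\exp\big(-C(\log T)^{\frac{2-p}{1-p}}\big).
\]
In particular, there are no $C',\e,m>0$ such that $F(w_T)-F_*\le C'T^{-\e}\log^m\frac T\delta$ holds with probability at least $1-\delta$ for all $T$ and $\delta$.
\end{theorem}

\section{Lower Bounds}\label{s:lower}

Let $H$ be the Huber function, given by $H(0)=0$ and $H'(u)=\max(-1,\min(u,1))$. It is non-negative, convex and $(\gamma,2)$-smooth for every $\gamma\in(0,1]$. All examples start at $w_1=w_*=0$.

The losses in sections \ref{s:lowdist} and \ref{s:lowerr} are $(\gamma,8)$-smooth and at most $8$ at the origin. They become admissible after multiplication by a small constant $\e$. This has the same effect on the iterates as replacing $\alpha_t$ by $\e\alpha_t$, and it multiplies the error by $\e$. In these two sections we therefore work with the unscaled losses and assume that $\sup_t\eta_t\le\frac1{4(1+k)}$. By \eqref{eq:v},
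\begin{equation}\label{eq:close}
\|x_t-w_t\|=k\|v_t\|\le\tfrac14\max_{s<t}\|g_s\|.
\end{equation}

\subsection{An Early Excursion}\label{s:lowdist}

For $r\ge8$ and $0\le\mu\le\frac1{2r}$, consider the problem on $\R$ with losses
\begin{equation}\label{eq:AB}
\begin{aligned}
\ell_A(w)&=H(3-w/r)+H(\mu w)&&\text{with probability }r/(r+1),\\
\ell_B(w)&=H(1+w)+H(\mu w)&&\text{with probability }1/(r+1).
\end{aligned}
\end{equation}
On $[0,2r]$ their derivatives are $-\frac1r+\mu^2w$ and $1+\mu^2w$, where $0\le\mu^2w\le\frac1{2r}$. Hence $F'(w)=\mu^2w$ on this interval. The origin is therefore a minimizer, and $f(w)=\mu^2w^2/2$ on $[0,2r]$.

\begin{lemma}\label{l:excursion}
There are constants $c_3\le\frac12$, $r_0\ge8$ and $C$ with the following property. If $r_0\le r\le c_3T^{(1-p)/2}$ and $0\le\mu\le c_3T^{(p-1)/2}$, then with probability at least $\exp(-Cr^{1/\kappa})$ the iterates for \eqref{eq:AB} satisfy
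\[
|g_t|\le2\quad(1\le t\le T)\qquad\text{and}\qquad w_t\in[r/2,2r]\quad(T/2\le t\le T).
\]
\end{lemma}

\begin{proof}
\textbf{Going out.} Consider the deterministic trajectory on which every sample is $\ell_A$, and let $n$ be its first time with $x_n\ge r$. By induction, for $t<n$ we have $v_t\ge0$, $0\le w_t\le x_t<r$ and $-\frac1r\le g_t\le-\frac1{2r}$. Thus $x_n\in[r,r+1]$ and $\sum_{t<n-1}\eta_t\le2r^2$. It follows that $n\le Cr^{2/(1-p)}$, which is at most $T/2$ if $c_3$ is small. The first $n-1$ samples all equal $\ell_A$ with probability at least $e^{-n/r}\ge\exp(-Cr^{1/\kappa})$, because $\frac2{1-p}-1=\frac1\kappa$. We condition on this event.

\textbf{Staying out.} Let $\sigma$ be the first $t\ge n$ with $|x_t-x_n|>r/4$. By \eqref{eq:close} and induction, for $n\le t<\sigma$ we have $|w_t-x_t|\le\frac12$, $w_t\in[r/2,2r]$ and $|g_t|\le2$. For these $t$ we can write $g_t=\mu^2w_t+\xi_t$, where $\xi_t=-1/r$ if the sample is $\ell_A$ and $\xi_t=1$ otherwise. The variables $\xi_t$, $t\ge n$, are independent and centered, with variance $1/r$. Up to time $\min(\sigma,T)$, the terms $\mu^2w_t$ move $x_t$ by at most
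\[
2r\mu^2\sum_{t\le T}\eta_t\le Cc_3^2r\le r/8,
\]
if $c_3$ is small. By Kolmogorov's inequality,
\[
\Prob\Big(\sup_{m\ge n}\Big|\sum_{t=n}^m\eta_t\xi_t\Big|>\frac r8\Big)\le\frac{64}{r^3}\sum_{t\ge1}\eta_t^2\le\frac12
\]
if $r_0$ is large. Hence $\sigma>T$ with conditional probability at least $\frac12$. This factor is absorbed into $C$.
\end{proof}

The lower bound in theorem \ref{t:dist} follows by applying the lemma with $2r$ in place of $r$, with $\mu=0$ and with $T$ large.

\begin{remark}
Non-negativity of the losses is essential for the exponent. Take instead the losses $\pm w+H(\mu w)$ with equal probabilities. In the proof above, the outward trip then needs only $n\le Cr^{1/(1-p)}$ steps and has probability at least $2^{-n}$. The second step is the same, with variance $1$. For fixed small $\delta$ and large $T$, this gives an error of at least $c\lambda^{2(1-p)}T^{p-1}$ with probability above $\delta$. Since $2(1-p)>2\kappa$, theorem \ref{t:upper} cannot follow from bounded or sub-Gaussian noise alone.
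\end{remark}

\subsection{Late Fluctuations}\label{s:lowerr}

From now on $T$ and $\lambda$ exceed suitable constants. We fix $r=c_4R$, where $c_4\le c_3$ is so small that the probability in lemma \ref{l:excursion} is at least $e^{-\lambda/4}$. Then $r\ge r_0$. The next example adapts the quadratic example of \cite{harvey} to momentum, using the block argument for Rademacher sums of \cite{montgomery}.

\begin{proposition}\label{p:gauss}
There is an admissible problem on $\R$ with $\Prob(f(w_T)\ge c\min(a,1))>e^{-\lambda}$.
\end{proposition}

\begin{proof}
Let the loss at time $t$ be $16H((w-\xi_t)/4)$, where the $\xi_t$ are independent uniform signs. On $[-3,3]$ its derivative is $w-\xi_t$, and $f(w)=w^2/2$. While the iterates remain in this interval,
\[
x_{t+1}=(1-\eta_t)x_t+\eta_t(\xi_t+kv_t).
\]
By \eqref{eq:close} and induction, $k|v_t|\le1$, $|x_t|\le2$, $|w_t|\le3$ and $|g_t|\le4$ for all $t$. Hence
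\[
x_T=\sum_{t<T}\omega_t(\xi_t+kv_t),\qquad\omega_t:=\eta_t\prod_{s=t+1}^{T-1}(1-\eta_s).
\]
Telescoping gives $\sum_{t<T}\omega_t\le1$ and $\sum_{t\le T/2}\omega_t\le\exp(-cT^{1-p})$. Since $|v_t|\le Ct^{-p}$ by \eqref{eq:v}, we obtain
\begin{equation}\label{eq:linear}
\Big|w_T-\sum_{t<T}\omega_t\xi_t\Big|\le CT^{-p}.
\end{equation}

Let $m=\lfloor T^p\rfloor$ and $j=\lfloor\min(\lambda,m)/5\rfloor\ge1$. The sum of $\eta_t$ over $T-m\le t<T$ is at most $C$, so $\omega_t\ge cT^{-p}$ for these $t$. Among them choose $j$ disjoint blocks of length $\lfloor m/j\rfloor$. By lemma \ref{l:prob}(4), each block contributes at least $cT^{-p}\sqrt{m/j}$ to $\sum\omega_t\xi_t$ with probability at least $\frac1{24}$. All other indices together contribute a non-negative amount with probability at least $\frac12$. By independence, $\sum\omega_t\xi_t\ge c\sqrt{jT^{-p}}$ with probability at least $48^{-j}>e^{-\lambda}$. On this event \eqref{eq:linear} gives $f(w_T)\ge cjT^{-p}\ge c\min(a,1)$.
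\end{proof}

The third example uses a rare loss whose gradient vanishes at $w_*$ and becomes large after an excursion.

\begin{proposition}\label{p:kick}
If $\lambda\ge4\log T$, there is an admissible problem on $\R^2$ with
\[
\Prob\Big(f(w_T)\ge c\min\Big(R,\frac{aR^\gamma}{\log T}\Big)^{1+\gamma}\Big)>e^{-\lambda}.
\]
\end{proposition}

\begin{proof}
Write $w=(u,y)$ and $y_+=\max(y,0)$. With probability $1-1/T$, draw a loss in the variable $u$ from \eqref{eq:AB} with $\mu=0$, and add $y_+^{1+\gamma}$ to it. With probability $1/T$, use
\[
\ell_K(u,y)=(u-y)_+^{1+\gamma}.
\]
The origin minimizes each part of $F$, and $f(u,y)\ge\frac12y_+^{1+\gamma}$. For a small constant $c_5$, let
\[
m=\Big\lfloor\min\Big(\frac{\lambda}{4\log T},\ c_5r^{1-\gamma}T^p\Big)\Big\rfloor,\qquad n=T-m.
\]
Since $T^p\le r^{1-\gamma}T^p\le T^{(1+p)/2}$, we have $1\le m\le T/2$ for large $T$.

With probability at least $1/e$, the loss $\ell_K$ is not drawn before time $n$. Given this, $y_t=0$ for $t\le n$, and $(u_t)_{t\le n}$ has the law of the iterates in lemma \ref{l:excursion}. So with conditional probability at least $e^{-\lambda/4}$ we have $u_n\in[r/2,2r]$ and, by \eqref{eq:close}, $k\|v_n\|\le\frac12$. Independently, the samples at times $n,\dots,T-1$ all equal $\ell_K$ with probability $T^{-m}\ge e^{-\lambda/4}$. These events occur together with probability at least $e^{-1-\lambda/2}>e^{-\lambda}$. Suppose that they do.

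If $n\le s<T$ and $\|w_s-w_n\|\le r/8$, then $u_s-y_s\in[r/4,3r]$ and
\[
g_s=(1+\gamma)(u_s-y_s)^\gamma\,(1,-1),\qquad\|g_s\|\le9r^\gamma.
\]
If this holds for all $s\in[n,t)$, then \eqref{eq:disp} gives
\[
\|w_t-w_n\|\le\tfrac12+CmT^{-p}r^\gamma\le\tfrac12+Cc_5r\le r/8
\]
for small $c_5$. By induction it holds up to time $T$. The second coordinate of $v_n$ is zero, so \eqref{eq:disp} also gives
\[
y_T\ge\sum_{s=n}^{T-1}\alpha_s(r/4)^\gamma\ge cmT^{-p}r^\gamma\ge c\min\Big(R,\frac{aR^\gamma}{\log T}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{t:lower}]
Put $A_1=R^2T^{p-1}$, $A_2=\min(a,1)$ and $A_3=\min(R,aR^\gamma/\log T)^{1+\gamma}$. Lemma \ref{l:excursion} with $\mu=c_3T^{(p-1)/2}$ gives $f(w_T)\ge\mu^2r^2/8\ge cA_1$ with probability above $\delta$. Proposition \ref{p:gauss} does the same for $A_2$, and proposition \ref{p:kick} for $A_3$ when $\lambda\ge4\log T$. When $\lambda<4\log T$, we have $A_3\le16A_1$.

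It remains to check that $\Phi^-\le A_1+A_2+2A_3$. This is immediate if $a\le1$. If $a>1$, then $R\ge T^{p\kappa}$, because $p\kappa\le\frac{1-p}2$. So $R^\gamma\ge\log T$ for large $T$, and $a\le(aR^\gamma/\log T)^{1+\gamma}$, which gives the inequality. We use the example corresponding to the largest $A_i$.
\end{proof}

\subsection{A Convex Objective with Non-convex Losses}

Without assumption \ref{a:convex}, a run of early samples can multiply the iterate by $1+c\alpha_t$ at each step. The same mechanism rules out Weibull tails for stochastic approximation with multiplicative noise \cite{chen}. Here it must be produced by non-negative losses, and its effect must last until time $T$.

\begin{proof}[Proof of theorem \ref{t:nonconvex}]
Let $N$ and $J$ be independent, with $\Prob(N=i)$ proportional to $i^{-3}$ for $i\ge1$ and $J$ uniform on $\{0,1,2,3\}$. Define
\[
P_N(w)=1+\frac{w^2}{1+\sqrt{1+w^2/N^2}},\qquad
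\ell((N,J),w)=P_N(w)\big(1+\cos\psi_J(w)\big),
\]
where $\psi_J(w)=13\operatorname{arsinh}w+J\pi/2$. Write $\varrho=\sqrt{1+w^2}$. We have $P_N'(w)=w/\sqrt{1+w^2/N^2}$, and
\[
P_N\le\min(\varrho^2,1+N|w|),\quad|P_N'|\le\min(|w|,N),\quad0<P_N''\le1,\quad\psi_J'=\frac{13}\varrho,\quad|\psi_J''|\le\frac{13}{\varrho^2}.
\]
Therefore $\ell\ge0$, $\ell(\cdot,0)\le2$, $|\ell'|\le28N$ and $|\ell''|\le2+26+169+13$. Averaging over $J$ removes the cosine, so $F=\E P_N$ is convex and minimal at $0$. Also $f(w)\ge P_1(w)-1\ge|w|-1$.

If $0\le w\le T$, then $P_T(w)\ge\varrho^2/3$, and some $J$ has $\sin\psi_J(w)\ge1/\sqrt2$. For this $J$,
\[
\ell'((T,J),w)\le2\varrho-\frac{13\varrho}{3\sqrt2}\le-\varrho\le-\frac{1+w}2.
\]
Choose such a sample at every step until the first time $n$ with $w_n>T$. Along this deterministic trajectory $v_t\ge0$ and $1+w_{t+1}\ge(1+\alpha_t/2)(1+w_t)$. Hence $n\le C(\log T)^{1/(1-p)}<T$. The trajectory occurs with probability at least
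\[
(cT^{-3})^n\ge\exp\big(-C(\log T)^{\frac{2-p}{1-p}}\big).
\]
Given that it occurs, \eqref{eq:disp} yields $w_T\ge T-28\sum_{s=n}^{T-1}\eta_sN_s$, where $Z_s=(N_s,J_s)$. The sum has mean at most $CT^{1-p}$. By Markov's inequality, $w_T\ge T/2$ with conditional probability at least $\frac12$ for large $T$, and then $f(w_T)\ge T/4$.

For the last assertion, take $\delta$ to be half of the lower bound in the theorem. Then $\log(T/\delta)$ is at most a power of $\log T$, so $T^{-\e}\log^m(T/\delta)\to0$.
\end{proof}

\section{Upper Bounds with High Probability}

In this section the problem is admissible, and we translate it so that $w_*=0$. The consequences of smoothness collected in lemma \ref{l:smooth} are used throughout.

\subsection{Distance from a Minimizer}

The first claim below has counterparts in \cite{lei} and \cite[lemma 4.1]{hudiani}. The second is the upper bound in theorem \ref{t:dist}.

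\begin{proposition}\label{p:dist}
We have $\|w_t\|^2\le Ct^{1-p}$ for all $t\ge1$ and every sequence of samples. Moreover, $\Prob(\sup_t\|w_t\|\ge r)\le\exp(-cr^{1/\kappa})$ for all $r$ larger than a constant.
\end{proposition}

\begin{proof}
Let $V_t=\|x_t\|^2+\|v_t\|^2$ and $Y_t=\ip{g_t}{w_t}$. Since $\|w_t\|^2\le(1+k^2)V_t$, it suffices to estimate $V_t$. By \eqref{eq:xv} and convexity of the squared norm,
\begin{align*}
\|x_{t+1}\|^2&=\|x_t\|^2-2\eta_tY_t-2k\eta_t\ip{g_t}{v_t}+\eta_t^2\|g_t\|^2,\\
\|v_{t+1}\|^2&\le\beta\|v_t\|^2+(1-\beta)\eta_t^2\|g_t\|^2.
\end{align*}
The cross term is at most $(1-\beta)\|v_t\|^2+C\eta_t^2\|g_t\|^2$, so $V_{t+1}\le V_t-2\eta_tY_t+C\eta_t^2\|g_t\|^2$. Convexity of $\ell(Z_t,\cdot)$ gives two lower bounds for $Y_t$:
\begin{equation}\label{eq:Y}
Y_t\ge\ell(Z_t,w_t)-M\ge-M,\qquad Y_t\ge\ip{\nabla\ell(Z_t,0)}{w_t}.
\end{equation}
By the first of these and lemma \ref{l:smooth}(2), $\|g_t\|^2\le C(1+M+Y_t)$. Hence, for a constant $C'$,
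\begin{equation}\label{eq:V}
V_{t+1}\le V_t-b_tY_t+C\eta_t^2,\qquad b_t:=2\eta_t-C'\eta_t^2.
\end{equation}
There is a constant $t_0$ with $0<b_t\le2\eta_t$ for $t\ge t_0$. For $t\le t_0$ we have $V_t\le C$, because $\|w_1\|\le D$ and $\|g_t\|\le C(1+\|w_t\|^\gamma)$. Summing \eqref{eq:V} and using $Y_t\ge-M$ gives $V_t\le C_1t^{1-p}$ for all $t$. This proves the first claim.

Let $r$ be large and $n=\lfloor(r^2/(4C_1))^{1/(1-p)}\rfloor\ge t_0$. Then $V_t\le r^2/4$ for $t\le n$, and the terms $C\eta_t^2$ in \eqref{eq:V} sum to at most $r^2/4$. Define
\[
X_t=\mathbf 1_{\{V_t\le r^2\}}\max\big(-M,\ \ip{\nabla\ell(Z_t,0)}{w_t}\big).
\]
The vector $\nabla\ell(Z_t,0)$ is bounded, centered and independent of $\Fa_t$. Thus $\E[X_t\mid\Fa_t]\ge0$ and $0\le X_t+M\le B$, where $B=Cr$. By lemma \ref{l:prob}(2), for $\theta\ge0$ and $t\ge n$,
\[
\E[e^{-\theta b_tX_t}\mid\Fa_t]\le\exp(\theta^2b_t^2MB/2).
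\]
The gain over the Azuma--Hoeffding inequality is that $MB$ has order $r$ rather than $r^2$.

If $V_t$ first exceeds $r^2$ at time $\sigma$, then $\sigma>n$, and \eqref{eq:Y} and \eqref{eq:V} give $-\sum_{t=n}^{\sigma-1}b_tX_t\ge r^2/2$. We apply lemma \ref{l:prob}(1) and optimize over $\theta$ to get
\[
\Prob\Big(\sup_tV_t>r^2\Big)\le\exp\Big(-\frac{r^4}{8MB\sum_{t\ge n}b_t^2}\Big)\le\exp(-cr^3n^{2p-1}).
\]
Since $3+\frac{2(2p-1)}{1-p}=\frac1\kappa$, the second claim follows.
\end{proof}

\subsection{Error of the Last Iterate}

We follow the Moreau envelope of $f$, with a parameter that decreases by $\eta_t$ at step $t$. This is a variational form of the moving comparison point of \cite{zamani}, which was used for high probability bounds in \cite{liuzhou}. Moreau envelopes serve as potentials for SGD in \cite{davis}, and with a time-varying parameter in \cite{ou}. Cancelling the variance of a martingale against a descent term is an idea of \cite{lei}. The following proposition improves an error bound on $[T/2,T)$ by a constant factor at time $T$.

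\begin{proposition}\label{p:window}
There is a constant $K\ge1$ with the following property. Let $T\ge2$, $n=\lceil T/2\rceil$, $\lambda\ge1$, $a=\lambda T^{-p}$, $r\ge1$ and $0<h\le r$. Suppose that
\begin{equation}\label{eq:cond}
h^{1+\gamma}\ge K(r^2T^{p-1}+a),\qquad h^{1-\gamma}\ge Ka\exp(Kar^\gamma/h).
\end{equation}
Let $\Ev$ be the event that $\|w_s\|\le r$ for $1\le s<T$ and $f(w_s)\le(8h)^{1+\gamma}$ for $n\le s<T$. Then
\[
\Prob\big(\Ev\cap\{f(w_T)>h^{1+\gamma}\}\big)\le e^{-\lambda}.
\]
\end{proposition}

\begin{proof}
The constants $c,C$ below do not depend on $K$, which is taken large. For $n\le t<T$, let $\Ev_t\in\Fa_t$ be the event that the conditions defining $\Ev$ hold for all $s\le t$. On $\Ev_t$ we have $\|g_s\|\le Cr^\gamma$ for $s\le t$. By \eqref{eq:v}, \eqref{eq:cond} and $p>\frac12$, for $s\in\{t,t+1\}$,
\begin{equation}\label{eq:vsmall}
\|v_s\|\le Cr^\gamma T^{-p},\qquad\|v_s\|^{1+\gamma}\le Cr^2T^{p-1}\le Ch^{1+\gamma}/K.
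\end{equation}
Lemma \ref{l:smooth}(1) gives $\|\nabla f(w_t)\|\le Ch^\gamma$ on $\Ev_t$. By \eqref{eq:vsmall} and smoothness, also $\|\nabla f(x_t)\|\le Ch^\gamma$.

\textbf{Step 1: the envelope.} For $n\le t\le T$ put
\[
S_t=h^{1-\gamma}+\sum_{s=t}^{T-1}\eta_s,\qquad U_t=\min_y\Big\{f(y)+\frac{\|x_t-y\|^2}{2S_t}\Big\}.
\]
By \eqref{eq:cond}, $\eta_t\le Ca\le S_T$ for $t\ge n$. Hence $S_t\le2S_{t+1}$ and $cT^{1-p}\le S_n\le TS_T$, and so
\begin{equation}\label{eq:log}
\sum_{t=n}^{T-1}\frac{\eta_t}{S_{t+1}}\le2\sum_{t=n}^{T-1}\frac{S_t-S_{t+1}}{S_t}\le2\log\frac{S_n}{S_T}\le2\log T.
\end{equation}
Let $y_t$ attain the minimum in $U_t$, and let $q_t=(x_t-y_t)/S_t=\nabla f(y_t)$. Monotonicity of $\nabla f$ between $x_t$ and $y_t$ gives $\|q_t\|^2\le\ip{\nabla f(x_t)}{q_t}$. Thus $\|q_t\|\le Ch^\gamma$ on $\Ev_t$. Since $w_t-y_t=S_tq_t-kv_t$, monotonicity between $w_t$ and $y_t$ gives, on $\Ev_t$,
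\begin{equation}\label{eq:mono}
\ip{\nabla f(w_t)}{q_t}\ge\|q_t\|^2+\frac k{S_t}\ip{\nabla f(w_t)-q_t}{v_t}\ge\|q_t\|^2-\frac{Cr^{2\gamma}T^{-p}}{S_t},
\end{equation}
where we used $h\le r$. Put $b_t=\eta_tS_t/S_{t+1}\le2\eta_t$. Taking $y=y_t$ in the definition of $U_{t+1}$ yields
\[
U_{t+1}\le f(y_t)+\frac{\|S_tq_t-\eta_tg_t\|^2}{2S_{t+1}}
=U_t+b_t\Big(\frac{\|q_t\|^2}2-\ip{g_t}{q_t}\Big)+\frac{\eta_t^2\|g_t\|^2}{2S_{t+1}}.
\]
Together with \eqref{eq:mono}, this shows that on $\Ev_t$,
\[
U_{t+1}\le U_t+I_t+Cr^{2\gamma}T^{-p}\frac{\eta_t}{S_{t+1}},\qquad
I_t:=\mathbf 1_{\Ev_t}\,b_t\Big(\ip{\nabla f(w_t)-g_t}{q_t}-\frac{\|q_t\|^2}2\Big).
\]
On $\Ev$, the choice $y=0$ gives $U_n\le\|x_n\|^2/(2S_n)\le Cr^2T^{p-1}$. Also $T^{-p}\log T\le CT^{p-1}$. Summing with \eqref{eq:log} and using \eqref{eq:cond}, we obtain
\begin{equation}\label{eq:UT}
U_T\le\frac{Ch^{1+\gamma}}K+\sum_{t=n}^{T-1}I_t\qquad\text{on }\Ev.
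\end{equation}

\textbf{Step 2: the noise.} Write $\nabla f(w_t)-g_t=\xi_t+\zeta_t$, where
\[
\xi_t=-\nabla\ell(Z_t,0),\qquad\zeta_t=\nabla f(w_t)-\big(g_t-\nabla\ell(Z_t,0)\big).
\]
Both terms are centered given $\Fa_t$. By lemma \ref{l:smooth}(2) and (3), on $\Ev_t$ we have
\[
\|\xi_t\|\le C,\qquad\|\zeta_t\|\le2Lr^\gamma,\qquad\E[\|\zeta_t\|^2\mid\Fa_t]\le Ch^{2\gamma}.
\]
Let $\theta=\sqrt K\lambda/h^{1+\gamma}$, so that $\theta b_t\le C\sqrt Ka/h^{1+\gamma}$. On $\Ev_t$,
\[
2\theta b_t|\ip{\zeta_t}{q_t}|\le C\sqrt Kar^\gamma/h\le Kar^\gamma/h.
\]
Lemma \ref{l:prob}(3) now gives, on $\Ev_t$,
\begin{align*}
\log\E\big[e^{\theta b_t\ip{\xi_t+\zeta_t}{q_t}}\mid\Fa_t\big]
&\le C\theta^2b_t^2\|q_t\|^2\big(1+h^{2\gamma}e^{Kar^\gamma/h}\big)\\
&\le\theta b_t\|q_t\|^2\cdot C\sqrt K\Big(\frac a{h^{1+\gamma}}+\frac{ae^{Kar^\gamma/h}}{h^{1-\gamma}}\Big).
\end{align*}
By \eqref{eq:cond} the last bracket is at most $2/K$. For large $K$ the right side is therefore at most $\theta b_t\|q_t\|^2/2$, and so $\E[e^{\theta I_t}\mid\Fa_t]\le1$. By lemma \ref{l:prob}(1), with probability at least $1-e^{-\lambda}$,
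\begin{equation}\label{eq:sumI}
\sum_{t=n}^{T-1}I_t\le\frac\lambda\theta=\frac{h^{1+\gamma}}{\sqrt K}.
\end{equation}

\textbf{Step 3: return to $f$.} If $\Ev$ and \eqref{eq:sumI} hold, then \eqref{eq:UT} gives $U_T\le\e h^{1+\gamma}$ with $\e=C/\sqrt K$. Since $S_T=h^{1-\gamma}$, it follows that $f(y_T)\le\e h^{1+\gamma}$ and $\|x_T-y_T\|^2\le2\e h^2$. By lemma \ref{l:smooth}(1) and \eqref{eq:vsmall},
\[
f(w_T)\le C\big(f(y_T)+\|x_T-y_T\|^{1+\gamma}+\|v_T\|^{1+\gamma}\big)\le C\big(\e+\e^{(1+\gamma)/2}+K^{-1}\big)h^{1+\gamma}.
\]
This is at most $h^{1+\gamma}$ for large $K$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:upper}]
Let $r_t=C_2\min(\lambda^\kappa,t^{(1-p)/2})$. By proposition \ref{p:dist} and $f(w)\le L\|w\|^{1+\gamma}$, we can choose $C_2\ge1$ so that the event
\[
\mathcal G=\big\{\|w_t\|\le r_t\text{ and }f(w_t)\le r_t^{1+\gamma}\text{ for all }t\ge1\big\}
\]
has probability at least $1-\delta/2$. For a large constant $K'\ge2K/\gamma$, define
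\begin{gather*}
\lambda_t=\lambda+2\log(2t),\qquad a_t=\lambda_tt^{-p},\qquad\nu_t=r_t^{1-\gamma}/a_t,\qquad\Lambda_t=\log(e+\nu_t),\\
h_t=K'\Big((r_t^2t^{p-1}+a_t)^{1/(1+\gamma)}+\frac{a_tr_t^\gamma}{\Lambda_t}\Big).
\end{gather*}
If $t/2\le s\le t$, then $r_t/2\le r_s\le r_t$ and $a_s\le2a_t$. Hence $\nu_s\ge\nu_t/4$ and $\Lambda_s\ge\Lambda_t/4$, and so $h_s\le8h_t$.

Suppose that $h_T<r_T$. Then $T\ge2$, since $h_1\ge r_1$. We claim that $(\lambda_T,r_T,h_T)$ satisfies \eqref{eq:cond}. The first condition holds because $K'\ge K$. For the second, note that
\[
r_T>h_T\ge\frac{K'a_Tr_T^\gamma}{\Lambda_T}=\frac{K'r_T}{\nu_T\Lambda_T}.
\]
Consequently,
\[
\nu_T\Lambda_T>K',\qquad\exp(Ka_Tr_T^\gamma/h_T)\le(e+\nu_T)^{\gamma/2},\qquad\frac{h_T^{1-\gamma}}{a_T}\ge\frac{\nu_T^\gamma}{\Lambda_T}.
\]
If $K'$ is large, the first inequality forces $\nu_T$ to be so large that $\nu_T^\gamma/\Lambda_T\ge K(e+\nu_T)^{\gamma/2}$. This proves the claim.

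On $\mathcal G$, suppose that $T$ is the first time with $f(w_T)>h_T^{1+\gamma}$. Then $h_T<r_T$, and the event $\Ev$ of proposition \ref{p:window} occurs with $r=r_T$ and $h=h_T$. For each $T$ this has probability at most $e^{-\lambda_T}=\delta/(4T^2)$. These probabilities sum to less than $\delta/2$. So with probability at least $1-\delta$,
\[
f(w_T)\le\min(r_T,h_T)^{1+\gamma}\qquad\text{for all }T\ge1.
\]

It remains to compare the right side with $\Phi^+(T,\lambda)$. We have $r_T=C_2R$. If $\lambda\ge\log(2T)$, then $a_T\le3a$ and $\Lambda_T\ge\frac13\log(e+R^{1-\gamma}/a)$. If $\lambda<\log(2T)$, then $a_T\le CT^{p-1}$, and therefore $h_T^{1+\gamma}\le CR^2T^{p-1}$. In both cases $\min(r_T,h_T)^{1+\gamma}\le C\Phi^+(T,\lambda)$.
\end{proof}

\appendix

\section{Auxiliary Facts}

Both lemmas are standard. Compare the first with \cite[lemmas 13 and 14]{lei}, and part (2) of the second with the lower tail bound for non-negative variables in \cite{maurer}.

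\begin{lemma}\label{l:smooth}\leavevmode
\begin{enumerate}
\item If $\phi\ge0$ is $(\gamma,L)$-smooth on $\R^d$, then for all $u,v$,
\[
\|\nabla\phi(u)\|\le C\phi(u)^{\gamma/(1+\gamma)},\qquad\phi(v)\le C\big(\phi(u)+\|v-u\|^{1+\gamma}\big).
\]
\item For an admissible problem with $w_*=0$,
\[
\|\nabla\ell(z,w)\|\le C(1+\|w\|^\gamma),\qquad\|\nabla\ell(z,w)\|^2\le C(1+\ell(z,w)).
\]
The function $f$ is convex and $(\gamma,L)$-smooth, with $\nabla f(w)=\E\nabla\ell(Z,w)$, $\nabla f(0)=0$ and $f(w)\le L\|w\|^{1+\gamma}$.
\item For such a problem, $\E\|\nabla\ell(Z,w)-\nabla\ell(Z,0)\|^2\le Cf(w)^{2\gamma/(1+\gamma)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1).} Integration along a segment gives
\begin{equation}\label{eq:descent}
0\le\phi(v)\le\phi(u)+\ip{\nabla\phi(u)}{v-u}+\frac L{1+\gamma}\|v-u\|^{1+\gamma}.
\end{equation}
Minimizing the right side over $v$ gives $\frac\gamma{1+\gamma}L^{-1/\gamma}\|\nabla\phi(u)\|^{(1+\gamma)/\gamma}\le\phi(u)$. The second inequality follows from this, \eqref{eq:descent} and Young's inequality.

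\textbf{(2).} The two gradient bounds follow from (1), from $\ell(z,0)\le M$ and from smoothness. The first of them justifies differentiation under the expectation, so $f$ inherits smoothness as well as convexity. The bound on $f$ is \eqref{eq:descent} at $u=0$.

\textbf{(3).} Apply (1) to $\phi_z(w)=\ell(z,w)-\ell(z,0)-\ip{\nabla\ell(z,0)}w\ge0$. Since $\E\phi_Z(w)=f(w)$ and $\frac{2\gamma}{1+\gamma}\le1$, Jensen's inequality gives the claim.
\end{proof}

\begin{lemma}\label{l:prob}\leavevmode
\begin{enumerate}
\item If $X_t$ is $\Fa_{t+1}$-measurable and $\E[e^{X_t}\mid\Fa_t]\le1$ for $t\ge n$, then $\Prob(\sup_m\sum_{t=n}^mX_t\ge\lambda)\le e^{-\lambda}$.
\item If $0\le X+M\le B$ and $\E X\ge0$, then $\E e^{-sX}\le e^{s^2MB/2}$ for all $s\ge0$.
\item If $X,X'$ are centered, $|X|\le A$ and $|X'|\le A'$, then $\log\E e^{X+X'}\le A^2+e^{2A'}\E[(X')^2]$.
\item If $W=\sum_t\omega_t\xi_t$ is a finite sum with independent uniform signs $\xi_t$, then $\Prob\big(W\ge(\frac12\sum_t\omega_t^2)^{1/2}\big)\ge\frac1{24}$.
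\end{enumerate}
Parts (2) and (3) also hold for conditional expectations.
\end{lemma}

\begin{proof}
Part (1) is the maximal inequality for non-negative supermartingales. For (2), convexity gives $e^{-su}\le1-\frac uB(1-e^{-sB})$ on $[0,B]$. Hence
\[
\E e^{-s(X+M)}\le\exp\big(-\tfrac MB(1-e^{-sB})\big)\le\exp(-sM+s^2MB/2).
\]
For (3), combine the Cauchy--Schwarz inequality, Hoeffding's bound $\E e^{2X}\le e^{2A^2}$, and $e^u\le1+u+\frac12u^2e^{|u|}$ at $u=2X'$. For (4), we have $\E W^4\le3(\E W^2)^2$. The Paley--Zygmund inequality then gives $\Prob(W^2\ge\frac12\E W^2)\ge\frac1{12}$, and $W$ is symmetric.
\end{proof}

\end{document}
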